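\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\on}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\artanh}{artanh}

\title{\textbf{The cost of learning and certifying low-temperature\\
$k$-local Gibbs states with Pauli or noisy measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}

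\begin{document}
\maketitle

\begin{abstract}
Consider the Gibbs state at inverse temperature $\beta\ge1$ of an $n$-qubit
$k$-local Hamiltonian, with $k$ constant and Pauli coefficients in $[-1,1]$.
Bluhm et al.\ learn and certify such a state to trace-norm error $\eps$ from
$\widetilde O(\beta^2n^{2k}/\eps^4)$ copies measured in random Pauli bases. We
ask how far this can be improved. Our lower bounds hold for adaptive Pauli
measurements, and for arbitrary joint measurements on copies with a constant
rate of local depolarizing noise. They assume that $\eps\le1/100$ and that
$\beta$ and the system size are at least polylogarithmic in the parameters.

\medskip
\textbf{Learning.} For every $k\ge3$,
$\widetilde\Omega(\beta^2n^{2k}/\eps^4)$ copies are necessary. In these models,
all three exponents of the known bound are optimal.

\medskip
\textbf{A better tester.} For a known set of $M$ terms, each overlapping at
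most $D$ terms, we certify in polynomial time from
$O(\beta^2M^{3/2}D^{1/2}/\eps^4)$ copies of the state and of the target. For
general $k$-local Hamiltonians this saves a factor $\sqrt n$.

\medskip
\textbf{Lower bounds for certification.} When $M/D$ is at least
polylogarithmic and $D$ exceeds a constant, our tester is optimal up to
logarithms in the worst case over $3$-local sets of terms. For general
$k$-local Hamiltonians with $k\ge3$, it is optimal in $\beta$ and $\eps$, and a
gap of $\widetilde O(n)$ remains.
\end{abstract}

\section{Introduction}

A quantum simulator is often asked to prepare a thermal state
$\rho=e^{-\beta H}/\Tr[e^{-\beta H}]$. Its user would like to check the output
with the measurements that are easiest to perform, which act on one qubit at a
time and are imperfect. Recovering the coefficients of $H$ is too expensive at
low temperature, because it takes exponentially many copies in $\beta$
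\cite{HKT}. Bluhm, Caro, Escudero Guti\'errez, Lee, Oufkir, Rouz\'e and Shin
\cite{Source} showed that the state itself is much cheaper. For $k$-local $H$,
they learn or certify it in trace norm by random Pauli measurements on
$\widetilde O(\beta^2n^{2k}/\eps^4)$ copies. They ask for the optimal sample
complexity of certification.

Their bound comes from Pinsker's inequality followed by a worst-case sum over
all Pauli terms, and there are reasons to expect it to be loose. Classical
Ising models can be learned from $O(n^2/\eps^2)$ samples at every temperature
\cite{DMR}. With noiseless collective measurements, hypothesis selection
\cite[Theorem 1.5]{BO} over the net of \cite{Source} needs only
$\mathrm{poly}(n,\log(\beta/\eps))/\eps^2$ copies. This leads to the following
question.
\begin{quote}
\centering\emph{Is $\beta^2n^{2k}/\eps^4$ a feature of the analysis, or of the
measurements?}
\end{quote}

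For learning with $k\ge3$, we show that it is a feature of the measurements. At
low temperature, no adaptive choice of Pauli bases and no post-processing
improves any of the three exponents. The same holds for a quantum computer
whose input copies are slightly noisy. For certification, the dependence on the
system size can be improved, but the factor $\beta^2/\eps^4$ cannot.

\subsection{Results and technical overview}

Throughout, $k$ is a constant and $\beta\ge1$. Let $\cP$ be a known set of $M$
non-identity Pauli strings of weight at most $k$. Its \emph{degree} $D$ is the
largest number of members that overlap a given member, itself included. Let
$\cG(\cP,\beta)$ be the set of Gibbs states of the Hamiltonians
\[
H=\sum_{P\in\cP}h_PP,\qquad |h_P|\le1 .
\]
The setting of \cite{Source} is the set $\cP_{n,k}$ of all such strings on $n$
qubits. It has $M=\Theta(n^k)$ and $D=\Theta(n^{k-1})$.

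A \emph{learner} receives copies of $\rho\in\cG(\cP,\beta)$ and outputs a
description of a state $\hat\rho$ with $\tn{\hat\rho-\rho}\le\eps$. A
\emph{tester} for a target $\rho_0\in\cG(\cP,\beta)$ decides whether
$\rho=\rho_0$ or $\tn{\rho-\rho_0}\ge\eps$. Both must succeed with probability
$2/3$. Our tester, like that of \cite{Source}, uses copies of $\rho_0$. Our
lower bounds allow the tester a description of $\rho_0$ and as many copies of
$\rho_0$ as of $\rho$. We consider three models.
\begin{itemize}
\item \textbf{Pauli.} Qubits are measured one at a time in the $X$, $Y$ or $Z$
basis. The next copy, qubit and basis may depend on all earlier outcomes.
\item \textbf{Noisy.} Every qubit of every copy is depolarized once, at a known
constant rate $\nu\in(0,1)$. An arbitrary joint measurement of all copies
follows.
\item \textbf{LOCC.} The qubits are divided between two parties in a fixed way.
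Each party acts arbitrarily on its share of all the copies, and they
communicate classically. This includes adaptive single-qubit measurements in
arbitrary bases.
\end{itemize}
The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of
$\Lambda=\log(\beta M/\eps)$. In the lower bounds, $C$ is a large constant that
depends only on $k$ and the model.

\subsubsection{Learning thermal states}

Our first result matches the learning algorithm of \cite{Source} (see
Theorem~\ref{thm:dense}).

\begin{result}\label{res:learn}
Let $k\ge3$, $\eps\le1/100$ and $\min\{\beta,n\}\ge\Lambda^C$. In the Pauli and
noisy models, learning $\cG(\cP_{n,k},\beta)$ takes
$\widetilde\Theta(\beta^2n^{2k}/\eps^4)$ copies.
\end{result}

\paragraph{The factor $\beta^2/\eps^4$.}
Bind one particle to a point of a ring whose links carry random signs. The
energy of the bound state depends on the signs only through their product $L$.
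It depends on $L$ only by a tiny amount $\eta$, because the particle has to
tunnel around the ring. The states with $L=1$ and $L=-1$ are orthogonal. Yet,
outside a negligible event, their likelihoods in our models agree up to a
factor $1+\widetilde O(\eta)$. If $\beta\eta\approx\eps$, rescaling the ring
Hamiltonian by a constant moves the Gibbs state by $\eps$, while likelihoods
move by only $\eps\eta\approx\eps^2/\beta$.

\paragraph{The factor $n^{2k}$.}
Disjoint rings carry at most $n$ parameters, and for $k=3$ we need $n^3$. We
therefore use a single particle with an internal space of dimension about $n$,
and multiply the ring Hamiltonian by an unknown matrix on that space. A random
classical address selects one of about $n$ such matrices. The address must be
available at every link, and so much repetition would normally reveal it. We
prevent this by storing each repetition as one excitation hidden among many
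idle qubits. For $k>3$, frozen spins supply the remaining powers of $n$.

\subsubsection{Certifying thermal states}

The tester of \cite{Source} compares Pauli expectations one at a time. Pooling
them saves copies (see Theorem~\ref{thm:tester}).

\begin{result}\label{res:tester}
In all three models, $\cG(\cP,\beta)$ can be certified in polynomial time by
nonadaptive Pauli measurements on $O(\beta^2M^{3/2}D^{1/2}/\eps^4)$ copies of
$\rho$ and $\rho_0$. For $\cP_{n,k}$ this is $O(\beta^2n^{2k-1/2}/\eps^4)$.
\end{result}

The difficulty is that, at low temperature, estimates of different terms can be
strongly correlated. We show that the direction that matters, $H-H_0$, has
small thermal fluctuations unless its mean already differs greatly between the
two states. A covariance-weighted statistic exploits this without knowing the
direction. The resulting bound is tight (see Theorems~\ref{thm:sparse}
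and~\ref{thm:dense}).

\begin{result}\label{res:cert}
Let $\eps\le1/100$, $D\ge C$ and $\min\{\beta,M/D\}\ge\Lambda^C$. In each
model, some set of at most $M$ terms, of degree at most $D$, requires
$\widetilde\Omega(\beta^2M^{3/2}D^{1/2}/\eps^4)$ copies for certification. The
terms are $3$-local in the Pauli and noisy models. They are $9$-local in the
LOCC model, for a suitable division of the qubits.

Under the hypotheses of Result~\ref{res:learn}, certifying
$\cG(\cP_{n,k},\beta)$ in the Pauli and noisy models requires
$\widetilde\Omega(\beta^2n^{2k-3/2}/\eps^4)$ copies.
\end{result}

\subsection{Related work}

\paragraph{Gibbs states.}
The closest work is \cite{Source}, which supplies the upper bound in
Result~\ref{res:learn}. The entropy identity behind it also appears in
\cite{AAKS,RS} and, for Ising models, in \cite{DDK}. Rouz\'e and Stilck
Fran\c{c}a \cite{RS} give an $\Omega(n/\eps^2)$ lower bound for learning in
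trace norm, which does not grow with $\beta$. The lower bound of \cite{HKT}
concerns coefficients and does not transfer to trace norm. Kim and
Garc\'ia-Pintos \cite{KG} learn the coefficients of a spin chain by Pauli
measurements on $e^{O(\beta)}\log(n)/\eps^2$ copies. So, at least on chains, an
$\eps^{-4}$ lower bound needs $\beta$ to grow with $1/\eps$.

\paragraph{Restricted measurements.}
Hiding a bit in a parity, and proving this by partial transposition, comes from
quantum data hiding \cite{DLT}. Here the hidden bit must also affect the energy
of a local Hamiltonian, by about as much as it affects the likelihoods. Limits
on low-temperature thermometry from a small subsystem are studied in \cite{HC};
our protocols see the whole system. Pure targets behave differently from ours:
adaptive single-qubit measurements certify any of them with $O(n/\eps^2)$
copies \cite{GHO}.

\paragraph{Techniques.}
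The exponentially weak response of a localized state to a flux goes back to
Kohn \cite{Kohn}. We use Haar-random instances as in tomography lower bounds
\cite{HHJ}, and a quantum form of the Ingster--Suslina method as in \cite{OW}.
Our tester is a regularized Hotelling test \cite{CPPW}. Its analysis uses the
distributions of Nussbaum and Szko{\l}a \cite{NS}.

\subsection{Discussion and open problems}

Our results address the certification question of \cite{Source} for the kind of
measurement used there. They give no lower bound for noiseless, unrestricted
measurements. The hidden powers of $\Lambda$ are large, and we have not tried
to reduce them.

\paragraph{Certification with all $k$-local terms.}
For $\cP_{n,k}$, the exponent of $n$ lies between $2k-3/2$ and $2k-1/2$. By
Result~\ref{res:cert}, a better tester must use more about this set than its
size and degree.

\paragraph{Smaller locality.}
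Does Result~\ref{res:learn} hold for $k=2$? Is $\beta^2/\eps^4$ necessary for
$2$-local Hamiltonians when single-qubit measurements in arbitrary bases are
allowed?

\section{Preliminaries}

Logarithms are natural, and $\KL$ is the quantum relative entropy. We write
$\|\cdot\|_2$ for the Euclidean norm and the unnormalized Frobenius norm.
Implicit constants depend only on $k$ and the model. For $s\in\{\pm1\}^m$ and
$T\subseteq[m]$, let $s_T=\prod_{j\in T}s_j$. To \emph{clip} a number to an
interval is to replace it by the nearest point of the interval.

\subsection{Gibbs states and classical shadows}

Let $\rho,\rho_0$ be the Gibbs states of $H,H_0$. As in \cite{Source},
Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\tn{\rho-\rho_0}^2\le J:=\KL(\rho\|\rho_0)+\KL(\rho_0\|\rho)
=\beta\Tr[(\rho-\rho_0)(H_0-H)].
\end{equation}
Measure every qubit of a copy in a uniformly random Pauli basis. Its
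\emph{shadow} \cite{HKP} is the following vector $x\in\mathbb R^{\cP}$. If the
bases agree with $P$ on its support, $x_P$ is $(3/(1-\nu))^{|P|}$ times the
product of the outcomes there. Otherwise $x_P=0$. Here $\nu=0$ outside the
noisy model. Then
\begin{equation}\label{eq:shadow}
|x_P|=O(1),\qquad \E x_P=\Tr[\rho P],\qquad
\E x_Px_{P'}=\Tr[\rho PP']\ \text{ if $P,P'$ do not overlap.}
\end{equation}
Thus $O(\beta^2M^2\log(2M)/\eps^4)$ shadows estimate every $\Tr[\rho P]$ within
$\eps^2/(4\beta M)$. By \eqref{eq:pinsker}, any state of $\cG(\cP,\beta)$ that
fits the estimates to this accuracy is $\eps$-close to $\rho$. This is the
learning bound of \cite{Source}, and it holds in all three models.

\subsection{A common description of the three models}

The map $\Phi$ in the next lemma need not be positive.

\begin{lemma}\label{lem:sim}
For each model there are an encoding $\mathcal E(X)=V(X\otimes\chi)V^\dagger$
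of one qubit and a linear, trace-preserving and Hermiticity-preserving map
$\Phi$ on one-qubit operators, with the following properties.
\begin{enumerate}
\item $V$ is unitary. In the LOCC model $\chi$ is a full-rank three-qubit
state, and each party receives two of the four qubits. In the other models
$\chi$ is absent.
\item $A:=\Phi(\kb00)$ is positive definite.
\item For every protocol acting on $\mathcal E^{\otimes j}(\sigma)$, and
possibly on further qubits in the state $\ket0$, there is a POVM $\{E_o\}$,
independent of $\sigma$, such that outcome $o$ has probability
$\Tr[E_o\Phi^{\otimes j}(\sigma)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each model the protocol can simulate the further qubits itself, so we ignore
them. In the noisy model, take $V=I$ and let $\Phi$ be the depolarizing
channel.

In the Pauli model, let $V\ket0$ have Bloch vector $(1,1,1)/\sqrt3$. Let
$P_1,P_2,P_3$ be the Pauli matrices. For $y=\pm1$, put
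$p(y)=(1+y/\sqrt3)/2$ and $p_a^X(y)=\Tr[VXV^\dagger(I+yP_a)]/2$. Let $\Phi(X)$
be the diagonal matrix indexed by $\{\pm1\}^3$ with entries
\[
\Phi(X)(y_1,y_2,y_3)=\sum_{a}p_a^X(y_a)\prod_{b\ne a}p(y_b)
-2\Tr[X]\prod_bp(y_b).
\]
Its $a$-th marginal is $p_a^X$, and $\Phi(\kb00)=p^{\otimes3}>0$. A protocol is
a randomized decision tree. We may assume that it measures each qubit at most
once, since later outcomes can be simulated. Run this tree on the classical
labels, reading $y_a$ in place of measuring $P_a$. By the marginal identity and
linearity, every leaf has the correct probability.

In the LOCC model, let $\ket{v_\zeta}=\sum_{a=0}^3\zeta^a\ket a$, and consider
the state on $\mathbb C^4\otimes\mathbb C^4$ proportional to
\[
\int_{|\zeta|\le1}\kb{v_\zeta}{v_\zeta}^{\otimes2}\,d^2\zeta+\kb{0,1}{0,1}.
\]
The vectors $\ket{v_\zeta}^{\otimes2}$ span a $7$-dimensional space of
symmetric vectors, so this state has rank $8$. It therefore equals
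$\mathcal E(\kb00)$ for suitable $V$ and $\chi$. Let $\Phi(X)$ be the partial
transpose of $\mathcal E(X)$. The partial transpose of the integral is a Gram
matrix of the $16$ linearly independent functions $\zeta^a\bar\zeta^b$, so
$A>0$. Finally, the partial transposes of the elements of an LOCC measurement
form a POVM.
\end{proof}

\paragraph{Likelihood ratios.}
We also write $\mathcal E$ and $\Phi$ for their tensor powers. Let
$\Omega=A\otimes\dots\otimes A$, and define
\[
R(X)=\Omega^{-1/2}\Phi(X)\Omega^{-1/2},\qquad
\|W\|_*=\tn{\Omega^{1/2}W\Omega^{1/2}}.
\]
The map $R$ respects tensor products, sends $\kb00$ to $I$, and satisfies
$\Tr[\Omega R(X)]=\Tr X$. Let $\kappa=\max_{a,b\in\{0,1\}}\on{R(\kb ab)}$,
which is a constant.

Let $F_i$ be $R(\kb11)$ on qubit $i$. These operators commute. In the state
$\Omega$ they are independent, identically distributed random variables in
$[-\kappa,\kappa]$ with mean $1$. If $f,\hat f$ are real functions of some of
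the $F_i$, and $W$ acts on other qubits, then
\begin{equation}\label{eq:clip}
\|(f-\hat f)\otimes W\|_*\le \E|f-\hat f|\cdot\on W .
\end{equation}
Indeed, $\|\cdot\|_*$ is multiplicative under tensor products. Split
$f-\hat f$ into positive and negative parts, and use H\"older's inequality for
$W$.

\paragraph{A weighted inner product.}
For a state $\omega>0$ and Hermitian $X,Y$, let
$\langle X,Y\rangle_\omega=\Tr[X\omega^{-1/2}Y\omega^{-1/2}]$. H\"older's
inequality and operator monotonicity give
\begin{equation}\label{eq:weighted}
\tn Y\le\|Y\|_\omega,\qquad
\|\Omega^{1/2}W\Omega^{1/2}\|_\Omega\le\on W,\qquad
\omega\ge c\,\Omega\ \Rightarrow\ \|Y\|_\omega^2\le\|Y\|_\Omega^2/c .
\end{equation}
For a state $\sigma$ we have
$\KL(\sigma\|\omega)\le\log\|\sigma\|_\omega^2$, because the sandwiched R\'enyi
divergence is monotone in its order \cite{MDS}.

\subsection{Probability inequalities}

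\begin{lemma}\label{lem:haar}
For large $r$, let $U$ be a Haar-random $r\times r$ orthogonal matrix,
conditioned on all entries having absolute value at most $3\sqrt{\log(r)/r}$.
Then $\E\exp(\sqrt r\Tr[B^{\mathsf T}U])\le\exp(3\|B\|_2^2)$ for every real
matrix $B$.
\end{lemma}

\begin{proof}
A standard Gaussian matrix has polar decomposition $US$, where $U$ is
Haar-random and independent of $S$, and $\E S=aI$. We have $\E\Tr S^2=r^2$ and
$\E\Tr S^4\le3r^3$, so H\"older's inequality gives $a\ge\sqrt{r/3}$. By
Jensen's inequality over $S$, the unconditioned expectation is at most $e^v$,
where $v=3\|B\|_2^2/2$.

Each entry of $U$ exceeds $t$ in absolute value with probability at most
$2e^{-rt^2/2}$. So the conditioning event has probability at least $1/2$. It is
also invariant under $U\mapsto-U$, so we may replace $\exp$ by $\cosh\ge1$. The
conditioned expectation is then at most $1+2(e^v-1)\le e^{2v}$.
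\end{proof}

\begin{lemma}\label{lem:coins}
Let $p_u$ be the law of independent signs with means $u_i$. If
$a=\|u-u'\|_2\in(0,1]$, then $\|p_u-p_{u'}\|_1\ge a/6$.
\end{lemma}

\begin{proof}
Put $v=(u-u')/a$, $f(x)=\langle v,x-u'\rangle$ and $f_i=f-v_ix_i$. Under
$p_{u'+tav}$ with $t\in[0,1]$, each $f_i$ has variance at most $1$ and mean in
$[-2,2]$. Hence $\E\cos(f_i/2)\ge3/8$, and
\[
\frac{d}{dt}\E\sin(f/2)=a\sum_iv_i\sin(v_i/2)\,\E\cos(f_i/2)
\ge0.47\cdot\tfrac38\,a\ge a/6 .
\]
Integrate over $t$.
\end{proof}

\section{Tools for the lower bounds}

\subsection{From hard families to sample complexity}

\begin{lemma}\label{lem:info}
Let $d\ge200$. Let $z\in\mathbb R^d$ be random, with $\|z\|_2^2=d$ and
$\E e^{\langle z,v\rangle}\le e^{3\|v\|_2^2}$ for all $v$. Suppose that states
$\rho_z\in\cG(\cP,\beta)$, $\sigma_z$ and $\omega_z$ are defined for $z$ in the
support and for $z=0$, and that:
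\begin{enumerate}
\item[(i)] $\tn{\rho_z-\mathcal E(\sigma_z)\otimes\kb{0\cdots0}{0\cdots0}}$ and
$\tn{\Phi(\sigma_z)-\omega_z}$ are at most
$\zeta:=\min\{\eps,\gamma^2\}/1000$;
\item[(ii)] $\tn{\sigma_z-\sigma_{z'}}\ge3\eps$ whenever $\|z-z'\|_2^2\ge d$;
\item[(iii)] $\omega_0>0$ and
$\langle\omega_z,\omega_{z'}\rangle_{\omega_0}\le\exp\langle z,\Gamma z'\rangle$
for a real matrix $\Gamma$ with $\on\Gamma\le\gamma^2$.
\end{enumerate}
Then learning needs $\Omega(\gamma^{-2})$ copies, and certifying $\rho_0$ needs
$\Omega(\gamma^{-2}d^{-1/2})$ copies.
\end{lemma}

\begin{proof}
Consider a protocol with $N\le\gamma^{-2}$ copies. By (i) and
Lemma~\ref{lem:sim}, we may replace it by a POVM on $\omega_z^{\otimes N}$. Any
copies of the target become copies of $\omega_0$ and are absorbed into the
POVM. Probabilities change by at most $2N\zeta+(1+\zeta)^{2N}-1<0.01$.

\textbf{Certification.} By (i) and (ii), every $\rho_z$ with $z\ne0$ is
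$\eps$-far from $\rho_0$. Let $z'$ be an independent copy of $z$. The inner
products in (iii) are nonnegative, so a correct tester forces
\[
\tfrac14\le\tn{\E\omega_z^{\otimes N}-\omega_0^{\otimes N}}^2
\le\E\langle\omega_z,\omega_{z'}\rangle_{\omega_0}^N-1
\le\E e^{N\langle z,\Gamma z'\rangle}-1\le e^{3N^2\gamma^4d}-1 .
\]

\textbf{Learning.} If one output is correct for both $z$ and $z'$, then (i) and
(ii) give $\langle z,z'\rangle>d/2$. By the Chernoff bound, a fixed output is
therefore correct with probability at most $e^{-d/48}$. The learner is correct
with probability at least $1/2$. By Fano's inequality, its output has mutual
information at least $d/96-\log2\ge d/200$ with $z$. By data processing, this
information is at most $N\,\E\KL(\omega_z\|\omega_0)\le N\gamma^2d$.
\end{proof}

\subsection{A ring whose energy records a parity}

For a large integer $\ell$, set
\[
m=\ell^4,\qquad\lambda=e^{-1/\ell^3},\qquad\text{so that }\lambda^m=e^{-\ell}.
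\]
A quantity is \emph{negligible} if it is $e^{-\Omega(\ell^2)}$. We will always
have $\ell=\Theta(\Lambda)$ and $\eps,\gamma\ge e^{-O(\ell)}$, so negligible
errors satisfy Lemma~\ref{lem:info}(i). Taking $C$ large makes $\ell$ large,
and makes $\beta$ exceed any required fixed power of $\ell$.

Let $\cV=\{w,u_1,v_1,\dots,u_m,v_m\}$. Cell $j$ consists of $u_j$ and $v_j$,
and cell $1$ also contains $w$. Put $\tau_j=\kb{u_j}{u_j}-\kb{v_j}{v_j}$ and
$L(s)=s_1\cdots s_m$.

\begin{lemma}\label{lem:ring}
There are numbers $g=\Theta(\ell^{-6})$, $\eta=\Theta(\ell^{-13}e^{-\ell})$ and
$\bar e$, and a real symmetric matrix $K$ on $\mathbb R^{\cV}$ that couples
only equal or cyclically adjacent cells, such that
$K_s=K+\sum_js_j\tau_j$ has the following properties for all $s\in\{\pm1\}^m$.
\begin{enumerate}
\item[(a)] $\on{K_s}\le5$ and $K_s\ge g(I-2\kb ww)+K'$, where $K'$ has four
nonzero entries, each of absolute value at most $\ell^{-8}$.
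\item[(b)] The lowest eigenvalue is simple and equals
$\bar e-\eta L(s)<-g$. The others are positive.
\item[(c)] The projector onto the lowest eigenvector is
$\Pi_s=\sum_{T,x,y}\pi_{Txy}\,s_T\kb xy$, with real coefficients
$\pi_{Txy}=\pi_{Tyx}$ satisfying
\[
|\pi_{\emptyset ww}-1|+\sum_{(T,x,y)\ne(\emptyset,w,w)}
\lambda^{-|T|}|\pi_{Txy}|=O(1/\ell).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha_0=1/(2\ell^3)$, $g=\cosh\alpha_0-1$ and $\theta=\ell^{-8}$. Define
\[
\ket{e_{2j-2}}=\frac{\ket{u_j}+\ket{v_j}}{\sqrt2},\qquad
\ket{e_{2j-1}}=\frac{\ket{u_j}-\ket{v_j}}{\sqrt2},\qquad e_{2m}=e_0 .
\]
Then $\tau_j$ exchanges $e_{2j-2}$ and $e_{2j-1}$. So
\[
A_s=\sum_j\big(s_j\tau_j+\kb{e_{2j-1}}{e_{2j}}+\kb{e_{2j}}{e_{2j-1}}\big)
\]
is the signed adjacency matrix of a cycle of length $2m$. Set
\[
K_s=2\cosh(\alpha_0)(I-\kb ww)-A_s-gI+K',\qquad
K'=-\theta(\kb w{e_0}+\kb{e_0}w).
\]
Since $\on{A_s}\le2$, (a) holds. By (a), the second lowest eigenvalue is at
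least $g-\theta>0$.

\textbf{The eigenvector.} For $0\le i<2m$, let
$\chi_i=\prod_{j\le\lceil i/2\rceil}s_j$ and
\[
\phi_\pm(\alpha,i)=\frac{e^{-\alpha i}\pm e^{-\alpha(2m-i)}}
{2\sinh(\alpha)\,(1\mp e^{-2m\alpha})}.
\]
In the basis $\chi_i\ket{e_i}$, the link from $2m-1$ to $0$ has sign $L=L(s)$
and all other links are positive. Substitution then gives
$(2\cosh\alpha-A_s)\sum_i\chi_i\phi_L(\alpha,i)\ket{e_i}=\ket{e_0}$. It follows
that
\[
\ket{\psi_s}=\ket w+\theta\sum_i\chi_i\phi_L(\alpha,i)\ket{e_i}
\]
is an eigenvector of $K_s$, with eigenvalue
$-g-2(\cosh\alpha-\cosh\alpha_0)$, whenever $\alpha$ is a zero of
\[
f_L(\alpha)=2\cosh\alpha-2\cosh\alpha_0-\theta^2\phi_L(\alpha,0).
\]
For $\alpha\in[\alpha_0,\alpha_0+1/m]$ we have
$|\partial_\alpha\phi_\pm|=O(\ell^7)$ and
\begin{equation}\label{eq:green}
\begin{aligned}
\frac{\phi_++\phi_-}2&=\frac{e^{-\alpha i}+e^{-\alpha(4m-i)}}
{2\sinh(\alpha)(1-e^{-4m\alpha})}=\Theta(\ell^3e^{-\alpha_0i}),\\
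\frac{\phi_+-\phi_-}2&=\frac{e^{-\alpha(2m-i)}+e^{-\alpha(2m+i)}}
{2\sinh(\alpha)(1-e^{-4m\alpha})}=\Theta(\ell^3e^{-\alpha_0(2m-i)}).
\end{aligned}
\end{equation}
So $f_\pm'=\Theta(\ell^{-3})$ on this interval, and
$f_\pm(\alpha_0)=-\Theta(\ell^{-13})$. Each $f_\pm$ therefore has a zero
$\alpha_\pm>\alpha_0$ in the interval. Since
$f_--f_+=\Theta(\ell^{-13}e^{-\ell})$, we get
$\alpha_+-\alpha_-=\Theta(\ell^{-10}e^{-\ell})$. This proves (b), with
$\eta=\cosh\alpha_+-\cosh\alpha_-$.

\textbf{The projector.} For $f(s)=\sum_Tf_Ts_T$, let
$|f|_\lambda=\sum_T\lambda^{-|T|}|f_T|$. This norm is submultiplicative. Write
$\phi_L(\alpha_L,i)=a_i+Lb_i$. Replacing $\alpha_+$ by $\alpha_-$ changes
$\phi_+$ by $O(\ell^{-3}e^{-\ell})$, so \eqref{eq:green} gives
\[
|a_i|=O(\ell^3e^{-\alpha_0i}),\qquad |b_i|=O(\ell^3e^{-\alpha_0(2m-i)}).
\]
The monomials $\chi_i$ and $L\chi_i$ have degrees at most $(i+1)/2$ and
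$(2m-i)/2$, and $\lambda=e^{-2\alpha_0}$. Thus each coordinate of
$\ket{\psi_s}-\ket w$ has norm $O(\theta\ell^3)$. These norms sum to
$O(1/\ell)$, both in the basis $e_i$ and in the vertex basis. In particular
$|\langle\psi_s|\psi_s\rangle-1|_\lambda=O(\ell^{-2})$. A geometric series
gives the same bound for $\langle\psi_s|\psi_s\rangle^{-1}-1$. Multiplying out
$\Pi_s=\kb{\psi_s}{\psi_s}/\langle\psi_s|\psi_s\rangle$ proves (c).
\end{proof}

Multiplication by $L$ sends $s_T$ to $s_{T^c}$. We will use (c) through its
consequence
\begin{equation}\label{eq:complement}
\sum_{T,x,y}|\pi_{Txy}|\,\lambda^{|T^c|}=O(e^{-\ell}).
\end{equation}

\paragraph{From matrices to qubits.}
Given a real symmetric matrix $B$, take one qubit for each index $x$. Let
$c_x=\kb01$ act on that qubit, and set
\[
\hop(B)=\sum_{x,y}B_{xy}c_x^\dagger c_y .
\]
This operator is $2$-local and conserves the particle number $\hop(I)$. We
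write $\ket x$ also for the state with a single particle, at $x$. On the span
of these states, $\hop(B)$ acts as $B$. If $B\ge0$ then $\hop(B)\ge0$, as one
sees by writing $B$ as a sum of rank-one positive matrices.

\section{Learning $k$-local Gibbs states}

We first show that terms of low weight may be given large coefficients.

\begin{lemma}[Frozen spins]\label{lem:frozen}
For $k\ge2$ there is $c_k>0$ such that the following holds for large $n$. Let
$G=\sum_PG_PP$ be a $k$-local Hamiltonian on at most $n/2$ qubits, with
$|G_P|\le c_k\beta n^{k-|P|}$ for $P\ne I$. Then some state of
$\cG(\cP_{n,k},\beta)$ is within $2ne^{-2\beta}$ of
$(e^{-G}/\Tr e^{-G})\otimes\kb{0\cdots0}{0\cdots0}$ in trace norm.
\end{lemma}

\begin{proof}
Call the other $n'\ge n/2$ qubits spins. Let $\bar Z_j$ be the average of
$Z_T=\prod_{i\in T}Z_i$ over the sets $T$ of $j$ spins. Take
\[
H=\frac1\beta\sum_{P\ne I}G_P\,P\otimes\bar Z_{k-|P|}
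-\sum_{|T|=k}Z_T-\sum_iZ_i .
\]
For small $c_k$, its coefficients lie in $[-1,1]$. We compare the Gibbs weight
of a configuration with $y$ flipped spins to the weight of the configuration
with none.

Each $\bar Z_j$ changes by at most $2jy/n'$. So the first sum changes by
$O(c_kn^{k-1}y)$ in operator norm. The second term rises by twice the number of
sets $T$ containing an odd number of flipped spins. If $y\le n'/2$, there are
at least $y\binom{n'-y}{k-1}$ such sets. If $y>n'/2$ and $k$ is odd, there are
at least $\binom yk$. Both numbers are $\Omega(n^{k-1}y)$. So, for small $c_k$,
the first two terms together do not increase the weight.

If $y>n'/2$ and $k$ is even, flip all the spins. This fixes the second term. In
the first it replaces $P$ by $(-1)^{|P|}P$, which is transposition followed by
conjugation by $Y\otimes\dots\otimes Y$ and so preserves the spectrum. Hence
the same conclusion holds.

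The third term contributes a factor $e^{-2\beta y}$. So no spin is flipped with
probability at least $(1+e^{-2\beta})^{-n}\ge1-ne^{-2\beta}$.
\end{proof}

\paragraph{The hard instances.}
Assume the hypotheses of Result~\ref{res:learn}. Let $\ell$ be the largest
integer with $\ell^{24}e^\ell\le\beta n^{k-5/2}/\eps$, and set
\[
q=\ell^{16},\qquad r=\Big\lfloor\frac n{10\ell^{20}}\Big\rfloor,\qquad
\delta=6\eps,\qquad b=\frac\delta\eta=\Theta(\beta n^{k-5/2}\ell^{-11}).
\]
Draw $U_1,\dots,U_r$ independently as in Lemma~\ref{lem:haar}, and let
$z=\sqrt r\,(U_1,\dots,U_r)$. This vector meets the requirements of
Lemma~\ref{lem:info} with $d=r^3$. The \emph{addresses} are the numbers
$c\in\{\pm1,\dots,\pm r\}$. Put $U_{-c}=-U_c$ and
\[
O_c=\begin{pmatrix}0&U_c\\U_c^{\mathsf T}&0\end{pmatrix},\qquad
B_c=\artanh\big(\delta(2I+O_c)\big),\qquad B_c'=\log\cosh B_c .
\]
Since $O_c^2=I$, we have $B_c=b_0I+b_1O_c$ and $B'_c=b'_0I+b'_1O_c$, with
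coefficients that are $O(\delta)$ and independent of $c$. For $z=0$ we take
$O_c=0$, and such expressions exist trivially. In both cases $B_c\ge\delta I$
and $B_c'\ge0$.

There is a \emph{particle qubit} for each $(x,a)\in\cV\times[2r]$. There is a
\emph{flag qubit} $(j,c,\pm,i)$ for each $j\in[m]$, address $c$, sign, and
$i\in[q]$. The total is $2r(2m+1)+4mrq\le n/2$ qubits. A flag is \emph{raised}
if it is in the state $\ket1$.

Let $\mathsf n_{j,c}$ count the raised flags with labels $j,c$, and let
$\mathsf s_{j,c}$ be the sum of their signs. Put
$\mathsf n_j=\sum_c\mathsf n_{j,c}$ for $j\ge1$, and let $\mathsf n_0$ be the
particle number. Define
\[
Q=\sum_{j=0}^m(\mathsf n_j-1)^2
+\sum_{j=2}^m\sum_c(\mathsf n_{j,c}-\mathsf n_{1,c})^2 .
\]
Thus $Q=0$ means that there is one particle, that there is one raised flag for
each $j$, and that all raised flags share an address $c$. Their signs then form
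a vector $s\in\{\pm1\}^m$. For a large constant $C_1$, let
\begin{align*}
G_z={}&\frac{b_0}\eta\hop\big((K-\bar e)\otimes I\big)
+\sum_c\mathsf n_{1,c}\hop\Big(\frac{b_1}\eta(K-\bar e)\otimes O_c
+I\otimes B'_c\Big)\\
&+\frac1\eta\sum_{j,c}\mathsf s_{j,c}\hop(\tau_j\otimes B_c)+C_1mb\,Q .
\end{align*}
Let $\xi_{c,s}$ be the uniform mixture of the $q^m$ legal flag configurations
with address $c$ and signs $s$. With $c$ and $s$ uniformly distributed, define
the state
\begin{equation}\label{eq:sigma}
\sigma_z=\E_{c,s}\Big[\xi_{c,s}\otimes\Pi_s\otimes
\frac{I+\delta L(s)(2I+O_c)}{2r}\Big].
\end{equation}
Here $z$ appears only multiplied by $L(s)$. The term $B'_c$ in $G_z$ is there
to ensure this.

\begin{lemma}\label{lem:realize}
In the Pauli and noisy models, there is $\rho_z\in\cG(\cP_{n,k},\beta)$ at
negligible distance from
$\mathcal E(\sigma_z)\otimes\kb{0\cdots0}{0\cdots0}$.
\end{lemma}

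\begin{proof}
\textbf{The Gibbs state.} The operator $G_z$ conserves the flags and the
particle number. In a sector with $Q\ge1$, every $\mathsf n_j$ is at most
$2\sqrt Q$. Since $\pm\hop(B)\le\on B\,\mathsf n_0$, the first three terms have
norm $O(mbQ)$ there. So $G_z\ge bQ$ in that sector if $C_1$ is large. At most
$(n+1)^{2(m+1)Q}$ basis states have a given value $Q\ge1$. As $b\gg m\log n$,
the total Boltzmann weight of these sectors is negligible.

In a sector with $Q=0$, address $c$ and signs $s$,
\[
G_z=\eta^{-1}(K_s-\bar e)\otimes B_c+I\otimes B'_c .
\]
By Lemma~\ref{lem:ring}(b), this is at least $gb$ on the kernel of
$\Pi_s\otimes I$. There are at most $n^{m+1}$ such states in all, and
$gb\gg m\log n$, so their weight is negligible too. On the range of
$\Pi_s\otimes I$,
\[
e^{-G_z}=e^{LB_c}/\cosh B_c=I+L\tanh B_c=I+\delta L(2I+O_c).
\]
The total weight of this part is at least $1$, and its normalization is
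\eqref{eq:sigma}.

\textbf{The coefficients.} The operator $G_z$ is $3$-local. A string of weight
three comes from a flag times an off-diagonal matrix entry, and it receives
$O(1)$ such contributions. Since $\tau_j$ is diagonal, each contribution
contains an entry of $O_c$. So the coefficient is
\[
O\big(b\sqrt{\log(r)/r}\big)=O(\beta n^{k-3}\ell^{-1/2}).
\]
A string of weight two collects $O(n)$ contributions of this size, from the
identity parts of the flags. It collects $O(b)$ from the other hopping terms.
It collects $O(m^2b)$ from the penalty, because each qubit occurs in at most
$m$ of the squares in $Q$. A string of weight one has coefficient $O(nm^2b)$.

So for $j=1,2,3$, the coefficients of weight $j$ are
$O(\beta n^{k-j}\ell^{-1/2})$. Conjugating every qubit by $V$ preserves weights
and changes these bounds by a constant factor. Lemma~\ref{lem:frozen} now
applies.
\end{proof}

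\begin{lemma}\label{lem:hide}
There are states $\omega_z$ at negligible distance from $\Phi(\sigma_z)$ that
satisfy Lemma~\ref{lem:info}(iii) with
$\gamma=\Theta(\delta e^{-\ell}r^{-5/2})$.
\end{lemma}

\begin{proof}
\textbf{The flags.} Let $\bar F_{j,c,\pm}=\frac1q\sum_iF_{(j,c,\pm,i)}$. Then
\[
f_{c,T}:=R\big(\E_s[s_T\,\xi_{c,s}]\big)
=\prod_{j\notin T}\frac{\bar F_{j,c,+}+\bar F_{j,c,-}}2
\prod_{j\in T}\frac{\bar F_{j,c,+}-\bar F_{j,c,-}}2 .
\]
Obtain $\hat f_{c,T}$ by clipping each average to
$[1-\frac1{2m},1+\frac1{2m}]$. By Hoeffding's inequality, an average is changed
with probability $e^{-\Omega(q/m^2)}=e^{-\Omega(m^2)}$. Since
$|f_{c,T}|\le\kappa^m$, the error $\E|f_{c,T}-\hat f_{c,T}|$ is negligible.
Moreover,
\begin{equation}\label{eq:flags}
\hat f_{c,\emptyset}\ge\tfrac12,\qquad
|\hat f_{c,T}|\le2(2m)^{-|T|}\le2\lambda^{|T|}.
\end{equation}

\textbf{The particle.} Put $\Xi_{xy}(B)=R(\kb xy\otimes B)/(2r)$, so that
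$\on{\Xi_{xy}(I)}\le\kappa^2$. By \eqref{eq:sigma},
\[
R(\sigma_z)=\E_c\sum_{T,x,y}\pi_{Txy}
\Big[(f_{c,T}+2\delta f_{c,T^c})\otimes\Xi_{xy}(I)
+\delta f_{c,T^c}\otimes\Xi_{xy}(O_c)\Big].
\]
Replace every $f$ by $\hat f$. Also clip $\Xi_{ww}(I)$, which is an average of
$2r\ge\ell^2$ of the variables $F_i$, to $[\frac12,2]$. By \eqref{eq:clip} and
Hoeffding's inequality, the total change in $\|\cdot\|_*$ is negligible. The
result has the form $W_0+\sum_\alpha z_\alpha W_\alpha$. Here
$\alpha=(c,a,a')$ ranges over $c\in[r]$ and $1\le a\le r<a'\le2r$, and
\[
W_\alpha=\frac\delta{4r^{5/2}}\sum_{T,x,y}\pi_{Txy}
(\hat f_{c,T^c}-\hat f_{-c,T^c})\otimes
R\big(\kb{x,a}{y,a'}+\kb{x,a'}{y,a}\big).
\]
All these operators are Hermitian. By Lemma~\ref{lem:ring}(c),
\eqref{eq:complement} and \eqref{eq:flags},
\[
W_0\ge\big(\tfrac14-O(1/\ell)\big)I\ge\tfrac15I,\qquad
\on{W_\alpha}=O(\delta e^{-\ell}r^{-5/2}).
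\]
Since $\sum_\alpha|z_\alpha|\le r^3$ and $k\ge3$, the sum
$\sum_\alpha z_\alpha W_\alpha$ has norm
$O(\delta e^{-\ell}\sqrt r)=O(\ell^{24}/\beta)<1/5$.

\textbf{Orthogonality.} The operator $W_\alpha$ acts on three groups of qubits:
the flags with address $\pm c$, the particle qubits with index $a$, and those
with index $a'$. Its partial expectation in $\Omega$ over any one group is
zero. For the flags, this holds because $\hat f_{c,T^c}$ and
$\hat f_{-c,T^c}$ have the same law. For the other groups it follows from
$\Tr[A\,R(\kb10)]=0$. If $\alpha'\ne\alpha$, then $W_{\alpha'}$ acts trivially
on one of the three groups. Therefore
\[
\Tr[\Omega W_\alpha]=0,\qquad
\Tr[W_\alpha\Omega^{1/2}W_{\alpha'}\Omega^{1/2}]=0\quad(\alpha\ne\alpha').
\]
Now define
\[
\omega_z=\frac{\Omega^{1/2}\big(W_0+\sum_\alpha z_\alpha W_\alpha\big)
\Omega^{1/2}}{\Tr[\Omega W_0]}=:\omega_0+\sum_\alpha z_\alpha Y_\alpha .
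\]
This is a state. The denominator is $1$ up to a negligible error, so $\omega_z$
is negligibly close to $\Phi(\sigma_z)$, and $\omega_0\ge\Omega/6$. We have
$\langle\omega_z,\omega_{z'}\rangle_{\omega_0}=1+\langle z,\Gamma z'\rangle$,
where $\Gamma_{\alpha\alpha'}=\langle Y_\alpha,Y_{\alpha'}\rangle_{\omega_0}$.
By \eqref{eq:weighted} and orthogonality, every real vector $v$ satisfies
\[
\langle v,\Gamma v\rangle\le6\Big\|\sum_\alpha v_\alpha Y_\alpha\Big\|_\Omega^2
=6\sum_\alpha v_\alpha^2\|Y_\alpha\|_\Omega^2
=O(\delta^2e^{-2\ell}r^{-5})\,\|v\|_2^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dense}
Fix $k\ge3$ and the Pauli or noisy model. Let $\eps\le1/100$ and
$\min\{\beta,n\}\ge\Lambda^C$. Learning $\cG(\cP_{n,k},\beta)$ requires
$\widetilde\Omega(\beta^2n^{2k}/\eps^4)$ copies. For some target in this set,
certification requires $\widetilde\Omega(\beta^2n^{2k-3/2}/\eps^4)$ copies.
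\end{theorem}

\begin{proof}
Lemmas~\ref{lem:realize} and~\ref{lem:hide} give conditions (i) and (iii) of
Lemma~\ref{lem:info}, with $\gamma=\Theta(\ell^{74}\eps^2/(\beta n^k))$. The
states $\xi_{c,s}$ have orthogonal supports, and $\on{U_c-U_c'}\le2$. Hence
\[
\tn{\sigma_z-\sigma_{z'}}=\frac\delta{r^2}\sum_{c=1}^r\tn{U_c-U_c'}
\ge\frac\delta{2r^2}\sum_{c=1}^r\|U_c-U'_c\|_2^2
=3\eps\,\frac{\|z-z'\|_2^2}d ,
\]
which gives (ii). Both bounds follow from Lemma~\ref{lem:info} and $d\le n^3$.
\end{proof}

\section{Certifying Gibbs states}

\subsection{A covariance-weighted tester}

Let $y$ be the difference of independent shadows of $\rho$ and $\rho_0$. Put
$u=\E y$ and $S=\E[yy^{\mathsf T}]$, so that $u_P=\Tr[(\rho-\rho_0)P]$.

\begin{lemma}\label{lem:signal}
There is a constant $c_0\in(0,1)$ such that, if
$\rho,\rho_0\in\cG(\cP,\beta)$, $\eps\le1$ and $\tn{\rho-\rho_0}\ge\eps$, then
\[
u^{\mathsf T}(S+DI)^{-1}u\ge\vartheta:=\frac{c_0\,\eps^4}{\beta^2MD}.
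\]
\end{lemma}

\begin{proof}
Write $\Delta=H_0-H=\sum_Pv_PP$. Then $|v_P|\le2$, and \eqref{eq:pinsker} gives
$\langle v,u\rangle=J/\beta$ with $J\ge\eps^2$. At most $MD$ ordered pairs of
terms overlap. So \eqref{eq:shadow} gives
\begin{equation}\label{eq:second}
v^{\mathsf T}(S+DI)v\le
\Tr\big[(\rho\otimes\rho_0)(\Delta\otimes I-I\otimes\Delta)^2\big]+O(MD).
\end{equation}
Let $\sigma=\rho\otimes\rho_0$ and $\sigma'=\rho_0\otimes\rho$. Their partition
functions agree, so
$\log\sigma-\log\sigma'=\beta(\Delta\otimes I-I\otimes\Delta)$. Let $p_i$ and
$p'_j$ be their eigenvalues, and let $o_{ij}$ be the squared overlaps of their
eigenvectors. Put $t_{ij}=\log(p_i/p'_j)$, so that $|t_{ij}|\le4\beta M$. Every
real $t$ satisfies $t^2\le(1+|t|)\,t(1-e^{-t})$. Therefore
\begin{align*}
\Tr[\sigma(\log\sigma-\log\sigma')^2]=\sum_{i,j}o_{ij}p_it_{ij}^2
&\le5\beta M\sum_{i,j}o_{ij}(p_i-p'_j)t_{ij}\\
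&=5\beta M\Tr[(\sigma-\sigma')(\log\sigma-\log\sigma')]=10\beta MJ .
\end{align*}
By \eqref{eq:second} and the Cauchy--Schwarz inequality,
\[
u^{\mathsf T}(S+DI)^{-1}u\ge\frac{\langle v,u\rangle^2}{v^{\mathsf T}(S+DI)v}
\ge\frac{J^2}{10\beta MJ+C'\beta^2MD}
\]
for a constant $C'$. The right side increases with $J$. Evaluate it at
$J=\eps^2$.
\end{proof}

\begin{algorithm}[h]
\caption{Covariance-weighted certification}\label{alg}
\begin{algorithmic}[1]
\Require $3N$ copies of each of $\rho$ and $\rho_0$, where
$N=\lceil C_2\sqrt{M/D}/\vartheta\rceil$ and $C_2$ is a large constant.
\State Collect three independent batches of $N$ samples of $y$.
\State Let $\hat S$ be the average of $yy^{\mathsf T}$ over the first batch,
and set $W=(\hat S+DI)^{-1}$.
\State Let $\bar y$ and $\bar y'$ be the averages of the other two batches.
\State Output ``FAR'' if $\bar y^{\mathsf T}W\bar y'\ge\vartheta/4$, and
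``CLOSE'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tester}
Let $\rho,\rho_0\in\cG(\cP,\beta)$ be unknown, with $\beta\ge1$, and let
$\eps\in(0,1]$. For a constant $c>0$, in each of the three models,
Algorithm~\ref{alg} distinguishes $\tn{\rho-\rho_0}\le c\,\eps^2/(\beta M)$
from $\tn{\rho-\rho_0}\ge\eps$ with probability at least $2/3$. It uses
$O(\beta^2M^{3/2}D^{1/2}/\eps^4)$ copies and $\mathrm{poly}(M,\beta,1/\eps)$
arithmetic operations.
\end{theorem}

\begin{proof}
\textbf{The statistic.} The random matrix
$(S+DI)^{-1/2}(yy^{\mathsf T}+DI)(S+DI)^{-1/2}$ is positive, has mean $I$, and
has norm $O(M/D)$. By the matrix Chernoff bound \cite{Tropp}, the average of
$N$ copies lies between $I/2$ and $2I$, except with probability
$2Me^{-\Omega(ND/M)}\le0.1$. Condition on a first batch for which this holds.
Then
\[
\tfrac12(S+DI)^{-1}\le W\le2(S+DI)^{-1},\qquad W\le I/D .
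\]
Let $\Sigma\le S$ be the covariance matrix of $y$, so that $W\Sigma W\le2W$.
The statistic $\bar y^{\mathsf T}W\bar y'$ has mean $a=u^{\mathsf T}Wu$ and
variance
\[
\frac{\Tr[W\Sigma W\Sigma]}{N^2}+\frac{2u^{\mathsf T}W\Sigma Wu}N
\le\frac{2\Tr S}{DN^2}+\frac{4a}N
=O\Big(\frac{\vartheta^2}{C_2^2}+\frac{a\vartheta}{C_2}\Big).
\]

\textbf{The far case.} Lemma~\ref{lem:signal} gives $a\ge\vartheta/2$. By
Chebyshev's inequality, the output is ``FAR'' with conditional probability at
least $0.9$.

\textbf{The close case.} Here
$a\le\|u\|_2^2/D\le c^2\eps^4/(\beta^2MD)\le\vartheta/8$ for small $c$. So the
output is ``CLOSE'' with conditional probability at least $0.9$.

\textbf{Complexity.} The number of copies is $6N$, and the post-processing
takes $O(NM^2+M^3)$ operations.
\end{proof}

\subsection{A matching lower bound}

We now use many rings in parallel. Each has a particle qubit for every
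$x\in\cV$, and $m$ sign qubits with $Z_j=s_j$. On the qubit $w$ we exchange the
roles of $\ket0$ and $\ket1$, so that the one-particle state $\ket w$ is
$\ket{0\cdots0}$.

Let $\mu$ be the law of $m$ independent signs of mean $\lambda$, so that
$\E_\mu L=e^{-\ell}$. Define two orthogonal states
\[
\sigma^\pm=\frac1{1\pm e^{-\ell}}\sum_s\mu(s)(1\pm L(s))\,\kb ss\otimes\Pi_s .
\]
Under $\mu$, about $\ell/2$ signs are negative. This is enough to randomize the
parity, but far below the fluctuations, of order $\sqrt m=\ell^2$, of a noisy
count.

\begin{lemma}\label{lem:parity}
In each model there are states $\omega^\pm\ge\Omega/4$, at negligible distance
from $\Phi(\sigma^\pm)$, with $\|\omega^+-\omega^-\|_\Omega=O(e^{-\ell})$.
\end{lemma}

\begin{proof}
Put $p=(1-\lambda)/2=\Theta(\ell^{-3})$. Then
\[
f_T:=R\Big(\sum_s\mu(s)s_T\kb ss\Big)
=\prod_{j\notin T}(1-p+pF_j)\prod_{j\in T}(1-p-pF_j).
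\]
The factors are independent and lie in $1\pm O(p)$. Their means are $1$ for
$j\notin T$ and $\lambda$ for $j\in T$. Hence
$\E\log f_T=|T|\log\lambda+O(mp^2)$, where $mp^2=O(\ell^{-2})$. By Hoeffding's
inequality, $f_T$ leaves $[\frac12\lambda^{|T|},2\lambda^{|T|}]$ with
negligible probability. Let $\hat f_T$ be its clipping to this interval. Since
$0<f_T\le e^{O(\ell)}$, the error $\E|f_T-\hat f_T|$ is negligible. Define
\[
W=\sum_{T,x,y}\pi_{Txy}\hat f_T\otimes R(\kb xy),\qquad
W'=\sum_{T,x,y}\pi_{Txy}\hat f_{T^c}\otimes R(\kb xy).
\]
Here $R(\kb ww)=I$ and $\on{R(\kb xy)}\le\kappa^3$. By \eqref{eq:clip},
$W\pm W'$ is negligibly close to $(1\pm e^{-\ell})R(\sigma^\pm)$ in
$\|\cdot\|_*$. Lemma~\ref{lem:ring}(c) gives $I/3\le W\le3I$, and
\eqref{eq:complement} gives $\on{W'}=O(e^{-\ell})$.

Let $\omega^\pm$ be the normalization of $\Omega^{1/2}(W\pm W')\Omega^{1/2}$.
The normalizing constants are $1\pm e^{-\ell}$ up to negligible errors. The
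claims now follow from \eqref{eq:weighted}.
\end{proof}

\begin{theorem}\label{thm:sparse}
Fix one of the three models. Let $\eps\le1/100$, $D\ge C$ and
$\min\{\beta,M/D\}\ge\Lambda^C$. There are a set $\cP$ of at most $M$ terms, of
degree at most $D$, and a target in $\cG(\cP,\beta)$ whose certification
requires $\widetilde\Omega(\beta^2M^{3/2}D^{1/2}/\eps^4)$ copies. The terms are
$3$-local in the Pauli and noisy models. They are $9$-local in the LOCC model,
for a suitable division of the qubits.

If $D<\Lambda^5$, the localities can be lowered to $2$ and $8$, and the terms
have constant range on a line of at most $M$ qubits.
\end{theorem}

\begin{proof}
\textbf{Parameters.} Let $C_0$ be a large constant. Set $q=1$ if $D<\Lambda^5$,
and $q=\lfloor D/(2C_0)\rfloor$ otherwise. Let $\ell$ be the largest integer
with $\ell^{20}e^\ell\le\beta\sqrt{Mq}/\eps$. Put
\[
d=\Big\lfloor\frac M{C_0mq}\Big\rfloor\ge200,\qquad
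\delta=\frac{18\eps}{\sqrt d}=\Theta\big(\eps\ell^2\sqrt{q/M}\big).
\]
Then $e^{-\ell}/\delta=O(\ell^{18}/\beta)\le1/2$. For $a\in\{-1,0,1\}$, define
$t_a$ by
\[
\tanh\big(t_a\eta+\artanh(e^{-\ell})\big)=(2+a)\delta .
\]
This gives $t_a=\Theta(\delta/\eta)=\Theta(\beta q\ell^{-5})$.

\textbf{One ring.} Consider the $2$-local operator
\[
G_a=t_a\hop(K)+t_a\sum_jZ_j\hop(\tau_j)-\artanh(\lambda)\sum_jZ_j .
\]
Then $e^{-G_a}$ is proportional to
$\sum_s\mu(s)\kb ss\otimes e^{-t_a\hop(K_s)}$. The operator $\hop(I-2\kb ww)$
has exactly one negative eigenvalue. By Lemma~\ref{lem:ring}(a), the second
lowest eigenvalue of $\hop(K_s)$ is therefore at least $-4\ell^{-8}\ge-g/2$. So
its ground state is $\Pi_s$, with energy below $-g$.

The excited states have relative weight at most $2^{2m+1}e^{-t_ag/2}$, which is
negligible. By the choice of $t_a$, the remaining part is the state
\[
\sigma^{(a)}=\frac{1+(2+a)\delta}2\,\sigma^++\frac{1-(2+a)\delta}2\,\sigma^- .
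\]

\textbf{The Hamiltonian.} Encode each qubit with $\mathcal E$. In the LOCC
model this adds a term $-\log\chi$ for each qubit, and in every model it
conjugates by $V$. Let $G'_a$ be the traceless part of the result. It is
$2$-local, or $8$-local in the LOCC model. It uses a fixed set of $O(m)$ Pauli
strings, with $O(1)$ on each qubit. Also
$\on{G'_a}=O(mt_a+m\log\ell)\le\beta q/2$.

If $D<\Lambda^5$, use the Hamiltonian $G'_a/\beta$. Ordering the cells as
$1,m,2,m-1,\dots$ gives it constant range on a line. Otherwise, add $q$ new
spins and use
\[
\sum_{i=1}^qZ_i\otimes\Big(\frac{G'_a}{\beta q}-I\Big).
\]
Flipping $y$ of the new spins raises this operator by at least $y$. So they are
all in $\ket0$ except with probability $qe^{-\beta}$, and the ring is then in
the state proportional to $e^{-G'_a}$. In both cases the coefficients lie in
$[-1,1]$, and there are at most $C_0mq$ terms and qubits. The degree is $O(1)$
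in the first case and at most $C_0(q+m)\le D$ in the second.

For $z$ uniform in $\{\pm1\}^d$, and for $z=0$, let $\rho_z$ be the Gibbs state
of $d$ disjoint such systems, the $i$-th with $a=z_i$. There are at most $M$
terms in total.

\textbf{The bound.} Define $\omega^{(a)}$ like $\sigma^{(a)}$, with
$\omega^\pm$ from Lemma~\ref{lem:parity} in place of $\sigma^\pm$. Let
$\sigma_z=\bigotimes_i\sigma^{(z_i)}$ and
$\omega_z=\bigotimes_i\omega^{(z_i)}$. Since $d,q\le M=e^{O(\ell)}$, the total
errors are negligible, and Lemma~\ref{lem:info}(i) holds.

Measuring $L$ on every ring of $\sigma_z$ gives independent signs with means
$(2+z_i)\delta$. If $\|z-z'\|_2^2\ge d$, then
$18\eps\le\delta\|z-z'\|_2\le36\eps<1$. So Lemma~\ref{lem:coins} gives (ii).

Finally, $\omega^{(a)}=\omega^{(0)}+aY$ with $Y=\delta(\omega^+-\omega^-)/2$.
Hence
\[
\langle\omega_z,\omega_{z'}\rangle_{\omega_0}
=\prod_i\big(1+z_iz'_i\|Y\|^2_{\omega^{(0)}}\big)
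\le\exp\big(\|Y\|^2_{\omega^{(0)}}\langle z,z'\rangle\big).
\]
By Lemma~\ref{lem:parity} and \eqref{eq:weighted}, (iii) holds with
$\gamma=\Theta(\delta e^{-\ell})=\Theta(\ell^{22}\eps^2/(\beta M))$. Since
$d\le M/q$ and $q=\widetilde\Omega(D)$, Lemma~\ref{lem:info} gives the lower
bound
\[
\Omega(\gamma^{-2}d^{-1/2})
=\widetilde\Omega\big(\beta^2M^{3/2}D^{1/2}/\eps^4\big).\qedhere
\]
\end{proof}

\begin{thebibliography}{CPPW11}\small
\bibitem[AAKS21]{AAKS} A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar.
Sample-efficient learning of interacting quantum systems.
\emph{Nature Physics} 17, 2021.
\bibitem[BCE+26]{Source} A. Bluhm, M. C. Caro, F. Escudero Guti\'errez, J. Lee,
A. Oufkir, C. Rouz\'e, M. Shin. Certifying and learning local quantum
Hamiltonians. arXiv:2603.29809, 2026.
\bibitem[BO21]{BO} C. B\u{a}descu, R. O'Donnell. Improved quantum data
analysis. \emph{STOC}, 2021. arXiv:2011.10908.
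\bibitem[CPPW11]{CPPW} L. S. Chen, D. Paul, R. L. Prentice, P. Wang. A
regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies.
\emph{J. Amer. Statist. Assoc.} 106, 2011.
\bibitem[DDK19]{DDK} C. Daskalakis, N. Dikkala, G. Kamath. Testing Ising
models. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem[DLT02]{DLT} D. P. DiVincenzo, D. W. Leung, B. M. Terhal. Quantum data
hiding. \emph{IEEE Trans. Inf. Theory} 48, 2002.
\bibitem[DMR20]{DMR} L. Devroye, A. Mehrabian, T. Reddad. The minimax learning
rates of normal and Ising undirected graphical models.
\emph{Electron. J. Stat.} 14, 2020.
\bibitem[GHO25]{GHO} M. Gupta, W. He, R. O'Donnell. Few single-qubit
measurements suffice to certify any quantum state. arXiv:2506.11355, 2025.
\bibitem[HC17]{HC} K. V. Hovhannisyan, L. A. Correa. Probing the temperature of
cold many-body quantum systems. arXiv:1712.03088, 2017.
\bibitem[HHJ+17]{HHJ} J. Haah, A. W. Harrow, Z. Ji, X. Wu, N. Yu.
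Sample-optimal tomography of quantum states.
\emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem[HKP20]{HKP} H.-Y. Huang, R. Kueng, J. Preskill. Predicting many
properties of a quantum system from very few measurements.
\emph{Nature Physics} 16, 2020.
\bibitem[HKT24]{HKT} J. Haah, R. Kothari, E. Tang. Learning quantum
Hamiltonians from high-temperature Gibbs states and real-time evolutions.
\emph{Nature Physics} 20, 2024.
\bibitem[KG26]{KG} L. Kim, L. P. Garc\'ia-Pintos. Optimal learning of quantum
spin chains at any temperature. arXiv:2612.29316, 2026.
\bibitem[Koh64]{Kohn} W. Kohn. Theory of the insulating state.
\emph{Phys. Rev.} 133, A171, 1964.
\bibitem[MDS+13]{MDS} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr,
M. Tomamichel. On quantum R\'enyi entropies: a new generalization and some
properties. \emph{J. Math. Phys.} 54, 2013.
\bibitem[NS09]{NS} M. Nussbaum, A. Szko{\l}a. The Chernoff lower bound for
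symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37, 2009.
\bibitem[OW25]{OW} R. O'Donnell, C. Wadhwa. Instance-optimal quantum state
certification with entangled measurements. arXiv:2507.06010, 2025.
\bibitem[RS24]{RS} C. Rouz\'e, D. Stilck Fran\c{c}a. Learning quantum many-body
systems from a few copies. \emph{Quantum} 8, 1319, 2024.
\bibitem[Tro12]{Tropp} J. A. Tropp. User-friendly tail bounds for sums of
random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}
\end{document}
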